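# Smoothing after the Lasso: what false positives remember about time-course data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Smoothed Lasso for a time-course of linear models first averages the responses over time and then selects variables. We ask what is lost if the Lasso comes first, so that only the sparse fits at the single time-points can be combined. For random designs with $p\ge n^{1+\epsilon}$, a fit with $d$ variables keeps asymptotically the fraction $\rho/(1+\rho)$ of the Fisher information, where $\rho=2d\log(p/d)/n$. For $N$ time-points, $s$ smooth coefficients and $k$ expected false positives per fit, we show under a sparsity condition that the minimax rate based on the fits is $s\min\{\log(p)/n,\,(kN)^{-4/5}\}$. Each false positive is thus worth about $\log p$ observations. A polynomial-time estimator attains the rate, and it can find variables which the Lasso has selected at no time-point.

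## 1. Introduction

Meier and Bühlmann [14] consider $N$ linear models with a common $n\times p$ design and with coefficients that vary smoothly in time. Their Smoothed Lasso is the Lasso applied to a kernel average of the responses. With $s$ active variables it improves the squared error from order $s\log(p)/n$ to

$$s\Big(\frac{\log p}{nN}\Big)^{4/5}. \tag{1.1}$$

They prove this for orthogonal designs, and the usual restricted eigenvalue bounds extend it to the designs used below.

Does the order of the two operations matter? Suppose that every time-point has been analysed by the Lasso and that only the design and the sparse coefficient vectors have been kept. Smoothing these vectors looks hopeless. The shrinkage bias does not average out, and the weak effects, for which pooling is intended, have already been set to zero.

Existing methods for combining sparse fits reflect this difficulty. Averaging or voting [8] can only return variables that some fit contains. Averaging debiased fits [13] requires dense vectors computed from the residuals. Fonseca and Nadler [9] vote on thresholded debiased fits, which requires both the residuals and that the true variables are reported. Optimal rates are known when short messages can be designed freely [1, 2]. Here the message is prescribed: it is the ordinary Lasso fit.

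We show that for $p\gg n$ the weak effects are still present, because they influence which false positives are selected. We determine how much information survives and how to extract it. To our knowledge, neither the efficiency of the Lasso fit as a statistic nor the minimax rate for combining such fits has been determined before. The closest ideas come from information theory. Fisher information is bounded by message length in [2], and sparse combinations of random columns serve as source codes in [18].

Section 2 treats a single fit. Section 3 gives the minimax rate for a time-course and an estimator attaining it. Section 4 discusses limitations, and the Appendix contains the conditions and the proofs.

## 2. Information in a single fit

### *2.1. Definition*

The errors are Gaussian with known variance, taken to be 1. The columns of the design $X$ have norm $\sqrt n$. We put $A=X/\sqrt n$, with unit columns $a_j$, and $\theta=\sqrt n\beta$. At one time-point the model and the Lasso fit are

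$$y=A\theta+z,\quad z\sim\mathcal N(0,I_n),\qquad \hat\theta=\arg\min_b \tfrac12\|y-Ab\|^2+\tau\|b\|_1 ,$$

where $\tau>0$ is deterministic. It corresponds to $\lambda=2\tau\sqrt n$ in [14]. The columns are assumed to be in general position, so that the fit is unique and the selected columns are linearly independent [16]. Norms without a subscript are Euclidean, or spectral for square matrices.

Write $L=\log p$. Let $\hat S$ be the selected set, $d=\mathbb E|\hat S|$, and $P$ the projection onto the span of the selected columns. Let $\Gamma=\operatorname{sign}(\hat\theta)$ and let $H$ be its entropy.

If only $\hat\theta$ is observed, the score for the mean vector is $\xi=\mathbb E[z\mid\hat\theta]$. The Fisher information about $\theta_j$ is then $\mathbb E\langle a_j,\xi\rangle^2$, compared with 1 if $y$ is observed. We define the total information and the efficiency of the fit by

$$\mathcal I=\mathbb E\|\xi\|^2,\qquad \mathrm{eff}=\frac1p\sum_{j=1}^p\mathbb E\langle a_j,\xi\rangle^2 .$$

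### *2.2. Arbitrary Design*

Denote by $Q_\theta$ the law of $\hat\theta$.

**Proposition 2.1.** *For all $A$, $\theta$ and $\tau$ as above, $\mathcal I\ge\mathbb E\|Pz\|^2$ and*

$$(n-d)\log\frac{n}{n-\mathcal I}\le 2H+d\log\frac{e\mathcal I}{d}. \tag{2.1}$$

*In particular, $\mathcal I\le12\,d\log(2ep/d)$. Moreover, for all $j$ and $a\in\mathbb R$,*

$$\chi^2(Q_{\theta+ae_j}\,\|\,Q_\theta)\le\mathbb E\,e^{2a\langle a_j,\xi\rangle}-1 . \tag{2.2}$$

See Appendix A.2 for the proof. It uses that the responses producing a given fit form a convex set, a type of coarsening studied in [10].

### *2.3. Random Design*

Counting degrees of freedom suggests an efficiency of $d/n$. The true value is much larger.

**Theorem 2.1.** *Let $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, let $L=o(n)$, and let the columns of $A$ be independent and uniform on the unit sphere. There are sets $\mathcal G_n$ of designs, of probability tending to one, with the following property. Along any sequence of designs $A\in\mathcal G_n$, $s$-sparse vectors $\theta$ and penalties $\tau$ such that*

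$$\tau^2=O(L),\qquad sL=o(n),\qquad s+L=o(d),$$

*we have, conditionally on the design,*

$$\mathrm{eff}=(1+o(1))\,\frac{\rho}{1+\rho},\qquad \rho=\frac{2d\log(p/d)}{n}.$$

See Appendix A.2 for the proof.

No restriction is placed on $\rho$. The efficiency therefore tends to one if and only if $d\gg n/\log p$. In particular, a fit with $o(n)$ variables, almost all of them false, can keep almost all of the information about almost every coefficient.

## 3. Smoothing after the Lasso

We now have independent responses $y(t_r)=X\beta(t_r)+z_r$ at the time-points $t_r=r/N$, $|r|\le N/2$. The statistician sees only $X$ and the fits $\hat\theta(t_r)$, computed with a common $\tau$, and wants to estimate $\beta(0)$. We describe the penalty by

$$k=2p\,\Phi(-\tau).$$

By Lemma A.1, $k$ is asymptotically the expected number of false positives in one fit. The class $\mathcal B_s$ consists of time-courses with at most $s$ nonzero, twice differentiable coordinates; see (RC4).

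**Theorem 3.1.** *Assume the conditions (RC1)–(RC4) of Appendix A.1 and put*

$$R=\min\Big\{\frac{\log p}{n},\ (kN)^{-4/5}\Big\}.$$

*There are constants $c,C>0$ such that the following holds.*

*(i) For large $n$, every possibly randomized estimator $\check\beta$ based on $X$ and the fits satisfies*

$$\sup_{\mathcal B_s}\mathbb P\big(\|\check\beta-\beta(0)\|^2\ge c\,sR\big)\ge\tfrac12 .$$

*(ii) The estimator of Section 3.1 satisfies*

$$\sup_{\mathcal B_s}\mathbb P\big(\|\check\beta-\beta(0)\|^2> C\,sR\big)\to0 .$$

See Appendix A.2 for the proof.

Compared with (1.1), reversing the order replaces $n/\log p$ by $k$. Pooling the fits improves on the univariate rate exactly when the total number of false positives satisfies $kN\gg(n/\log p)^{5/4}$.

### *3.1. The estimator*

As a motivation, consider a weak signal $\mu=A\theta$ which the Lasso misses. A noise variable $l$ is selected with probability about $k/p$, and its estimate has mean about $(k/p)\langle a_l,\mu\rangle$. Since $\sum_la_la_l^T\approx(p/n)I$, the false part of the fit has mean about $(k/n)\mu$. We should therefore multiply this part by $n/k$, as one rescales a linear estimator from nonlinear measurements [15].

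For $V\subset\{1,\dots,p\}$ define $D^V:\mathbb R^p\to\mathbb R^p$ by

$$D^V_j(b)=b_j+\frac nk\sum_{l\notin V\cup\{j\}}\langle a_j,a_l\rangle\,b_l .$$

The set $V$ contains the variables that must not be amplified.

Suppose first that $(kN)^{-4/5}\le L/n$, and put $m=\lfloor N(kN)^{-1/5}\rfloor$. A matrix $B=(B_0,B_1)\in\mathbb R^{p\times2}$ represents the line $B(r)=B_0+(r/m)B_1$. Let $\operatorname{Lin}(x_r)$ be the least squares line through the points $(x_r)_{|r|\le m}$. For a sequence of fits $(b_r)_{|r|\le m}$ set

$$\hat V=\Big\{l:\frac1m\sum_r|b_{r,l}|>\omega\Big\},\qquad \omega=L^2\Big(\frac kp+\frac1m\Big),\qquad \mathcal D(b)=\operatorname{Lin}\big(D^{\hat V}(b_r)\big).$$

The statistic $\mathcal D$ is only approximately unbiased. We remove the remaining bias by combining the iterated bootstrap [12] with iterative hard thresholding [5]. Start from $B^0=0$ and repeat for $i=1,\dots,\lceil L\rceil$:

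1. Simulate new responses with coefficients $B^{i-1}(r)$, $|r|\le m$, and compute their Lasso fits $b^i_r$.
2. Form $Z^i=B^{i-1}+\mathcal D(\hat\theta)-\mathcal D(b^i)$.
3. Obtain $B^i$ by keeping the $s$ rows of $Z^i$ of largest norm and setting the others to zero.

The estimator is $\check\beta=B^{\lceil L\rceil}(0)/\sqrt n$. It needs $O(N\log p)$ ordinary Lasso fits.

If $(kN)^{-4/5}>L/n$, we simply keep the $s$ entries of $\hat\theta(0)/\sqrt n$ that are largest in absolute value.

### *3.2. Recovery from false positives alone*

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\beta$ have active set $S$ with $|S|=s$. Assume $skN\le p^{1-\epsilon}$ and*

$$(kN)^{-2/5}\ll\min_{j\in S}|\beta_j(0)|,\qquad \max_{j,t}|\beta_j(t)|\ll\sqrt{\log(p)/n}.$$

*Then, with probability tending to one, no variable of $S$ is selected at any time-point, while the support of $\check\beta$ has at most $s$ elements and contains $(1-o(1))s$ variables of $S$.*

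For example, take $s$ fixed, $p=n^2$, $N=n$, $k=\sqrt n$ and coefficients of order $n^{-1/2}$. Every variable in every fit is then a false positive, so voting and coordinatewise smoothing of the fits find nothing. Yet the fits determine $S$ exactly.

## 4. Discussion

Applying the Lasso before smoothing has a price, and the price is governed by the number of false positives. Removing false positives is desirable in a final analysis. In a fit which may later be pooled with others, they are a record of the weak effects.

The results have limitations. We assume Gaussian errors, nearly isotropic designs and a deterministic penalty. The estimator uses $s$, and the active set does not move. The minimax theorem requires $s^2(s+k)\log^8p=o(n)$, a condition we have not optimized. For larger fits, including the regime of full efficiency, we have proved only the statement on average Fisher information in Theorem 2.1. Whether such fits are asymptotically sufficient in the sense of Le Cam remains open. All results on rates are asymptotic, and we have not studied finite-sample performance.

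## Appendix A: Proofs

### *A.1. Regularity Conditions*

The constants $\epsilon>0$, $C_0\ge1$ and $\Lambda>0$ are fixed, and limits refer to $n\to\infty$.

(RC1) **Dimension.** $p\ge n^{1+\epsilon}$ and $1\le N\le p$.

(RC2) **Sparse fits.** $s\ge1$, $k\ge1/p$ and $s^2(s+k)L^8=o(n)$.

(RC3) **Design.** The columns are in general position and $\|(n/p)AA^T-I\|\to0$. With $\nu=C_0\sqrt{L/n}$ and $G_J=A_J^TA_J$,

$$\|G_J-I\|\le\nu\sqrt{|J|}\qquad\text{for all }|J|\le n/L .$$

(RC4) **Smoothness.** $\mathcal B_s$ is the set of twice continuously differentiable functions $\beta:[-\frac12,\frac12]\to\mathbb R^p$ with $|\beta_j|,|\beta_j'|,|\beta_j''|\le\Lambda$ for all $j$ and with at most $s$ coordinates not identically zero.

Independent uniform columns satisfy (RC3), for a suitable $C_0$, with probability tending to one [11, 19].

### *A.2. Proofs*

Write $\hat z=y-A\hat\theta$ for the residual. The optimality conditions are $\|A^T\hat z\|_\infty\le\tau$ and $A_{\hat S}^T\hat z=\tau\Gamma_{\hat S}$. The fit is continuous and piecewise affine in $y$, with $\hat\theta_{\hat S}=G_{\hat S}^{-1}(A_{\hat S}^Ty-\tau\Gamma_{\hat S})$. The map $y\mapsto A\hat\theta$ is 1-Lipschitz and has Jacobian $P$ almost everywhere [16, 17].

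**Proof of Proposition 2.1**

A sign pattern $\gamma$ with support $T$ occurs if and only if $y=A_Tb+v$, where $\operatorname{sign}(b)=\gamma_T$, $A_T^Tv=\tau\gamma_T$ and $\|A^Tv\|_\infty\le\tau$. The vector $Pv$ is determined by $\gamma$. Hence $\{\Gamma=\gamma\}$ is the product of a convex subset of the range of $P$ and a convex subset of its orthogonal complement. On this set, $\hat\theta$ and $Py$ determine each other.

Given $\hat\theta$, therefore, $Pz$ is known and $(I-P)z$ is a standard Gaussian vector conditioned on a convex set. The Gaussian measure of that set is at least $Q(\Gamma)$, where $Q(\gamma)=\mathbb P(\Gamma=\gamma)$. By Jensen's inequality applied to $e^{\langle v,z\rangle}$, a set of Gaussian measure $w$ has a centroid of squared norm at most $2\log(1/w)$. Thus

$$P\xi=Pz,\qquad \|\xi\|^2\le\|Pz\|^2+2\log(1/Q(\Gamma)), \tag{A.1}$$

and $(I-P)\xi$ depends only on $\Gamma$. In particular $\mathcal I\ge\mathbb E\|Pz\|^2$.

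Compare the law of $z$ given $\Gamma$ with the Gaussian law of mean $(I-P)\xi$ and covariance $v_1P+v_2(I-P)$. The Kullback–Leibler divergence is nonnegative. Averaging it over $\Gamma$ and using $\mathbb E\|z-\xi\|^2=n-\mathcal I>0$ gives

$$0\le 2H-n+d\log v_1+(n-d)\log v_2+\frac{\mathbb E\|Pz\|^2}{v_1}+\frac{n-\mathcal I}{v_2}.$$

The choice $v_1=\mathcal I/d$ and $v_2=1-\mathcal I/n$ yields (2.1).

Subadditivity and concavity of entropy give $H\le d\log(2ep/d)$. If $d\le n/2$, then (2.1) and $\log(ex)\le\log4+x/4$ imply $\mathcal I\le8H+4d\log4$. Otherwise $\mathcal I\le n\le2d$. Either bound gives $\mathcal I\le12d\log(2ep/d)$.

A standard Gaussian law restricted to a convex set, and each of its exponential tilts, has covariance at most $I$ [6]. Hence $\mathbb E[e^{\langle v,z-\xi\rangle}\mid\hat\theta]\le e^{\|v\|^2/2}$, and

$$\frac{dQ_{\theta+ae_j}}{dQ_\theta}=\mathbb E\big[e^{a\langle a_j,z\rangle-a^2/2}\mid\hat\theta\big]\le e^{a\langle a_j,\xi\rangle}.$$

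Squaring and integrating proves (2.2). □

**Proof of Theorem 2.1**

Write $a_j=\bar a_j/\|\bar a_j\|$ with independent $\bar a_j\sim\mathcal N(0,I/n)$. For a sign pattern $\gamma$ with $\ell$ nonzero entries put

$$u_\gamma=\ell^{-1/2}\sum_j\gamma_j\bar a_j,\qquad x_\gamma=\frac{\langle u_\gamma,z\rangle}{\|z\|},\qquad q_\gamma=\|u_\gamma\|^2-x_\gamma^2 .$$

Let $\Psi(q)=q-1-\log q$.

*Step 1: the good designs.* With probability tending to one, jointly in the design and $z$, the following statements hold for all $1\le\ell\le n$.

- **(G1)** $\max_j|\|\bar a_j\|-1|\to0$, $\|z\|^2/n\to1$ and $\|(n/p)AA^T-I\|\to0$. Also $\|h_S\|_1-\|h_{S^c}\|_1\le C\sqrt{|S|}\,\|Ah\|$ for all $h$ and all $|S|\le cn/L$.
- **(G2)** The $\ell$-th largest of the $|\langle\bar a_j,z\rangle|$ is at least $(1-o(1))\sqrt{2\log(p/\ell)}$. For all $v$, $\|A^Tv\|_\infty^2\ge(2-o(1))\log(p/n)\|v\|^2/n$.
- **(G3)** For every pattern of size $\ell$,
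$$\Psi(\|u_\gamma\|^2)\le x_\gamma^2+\Psi(q_\gamma)\le\frac{2}{n-2}\big(\ell\log(2ep/\ell)+3\log n\big).$$
- **(G4)** For $v\in\{1+i/n:0\le i\le n^2\}$, at most $n^4(2ep/\ell)^\ell e^{-n\Psi(v)/2}$ patterns of size $\ell$ have $\|u_\gamma\|^2\ge v$.

Property (G1) is standard [11, 19].

For (G2), fix $\zeta\in(0,1)$ and a unit vector $v$. The number of $j$ with $\sqrt n|\langle\bar a_j,v\rangle|\ge(1-\zeta)\sqrt{2\log(p/\ell)}$ is binomial with mean at least $\ell n^{\epsilon\zeta}$ for large $n$. Chernoff's bound gives the first claim. For $\ell=n$ this number vanishes with probability at most $\exp(-n^{1+\epsilon\zeta})$. A $1/n$-net of the sphere with $(3n)^n$ points then gives the second claim.

The first inequality in (G3) is immediate. For the second, $nx_\gamma^2\sim\chi^2_1$ and $nq_\gamma\sim\chi^2_{n-1}$ are independent, and $q_\gamma$ has density at most $C\sqrt n\,q^{-3/2}e^{-n\Psi(q)/2}$. Therefore

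$$\mathbb E\exp\{\tfrac{n-2}2(x_\gamma^2+\Psi(q_\gamma))\}\le Cn .$$

Now take a union bound over $\ell$ and the at most $(2ep/\ell)^\ell$ patterns of size $\ell$.

Property (G4) follows from $\mathbb P(\|u_\gamma\|^2\ge v)\le e^{-n\Psi(v)/2}$ and Markov's inequality.

By Fubini's theorem we can choose $\mathcal G_n$, together with norms $\|\bar a_j\|$ for each of its designs, so that (G1)–(G4) hold with conditional probability tending to one. Fix such a sequence of designs. By (G1), $\mathrm{eff}\sim\mathcal I/n$.

*Step 2: preliminary bounds.* The optimality conditions and (G1) give

$$\|z-\hat z\|^2\le\langle z,z-\hat z\rangle+C\tau\sqrt s\,\|z-\hat z\| .$$

By Stein's formula $\mathbb E\langle z,z-\hat z\rangle=d$, so

$$\mathbb E\|z-\hat z\|^2\le2d+Cs\tau^2 . \tag{A.2}$$

Since $d\le n$ and $n\rho\asymp dL$, the right-hand side is both $O(n)$ and $o(n\rho)$.

Theorem 2.2 of [4] states that $\operatorname{Var}(\operatorname{div}f)\le\mathbb E\operatorname{tr}((\nabla f)^2)+\mathbb E\|(\nabla f)z\|^2$ for Lipschitz $f$. With $f=A\hat\theta$ and Proposition 2.1 this gives $\operatorname{Var}|\hat S|\le d+\mathcal I=O(dL)=o(d^2)$. Hence $|\hat S|/d\to1$ in mean square.

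Passing to subsequences, we assume $\rho\to\rho_0\in[0,\infty]$.

*Step 3: lower bound for $\rho_0<\infty$.* The statements of this step hold with probability tending to one. Put $\ell=|\hat S|$. The right-hand side of (G3) is $(1+o(1))\rho$, so all patterns of size $\ell$ have $\|u_\gamma\|=O(1)$. By (A.2), they satisfy $\langle u_\gamma,z\rangle=\langle u_\gamma,\hat z\rangle+o(\sqrt{n\rho})$.

Let $\gamma$ be the pattern of the $\ell$ largest $|\langle\bar a_j,z\rangle|$. By (G2), $\langle u_\gamma,z\rangle\ge(1-o(1))\sqrt{n\rho}$. The optimality conditions give

$$\langle u_\gamma,\hat z\rangle\le(1+o(1))\tau\sqrt\ell=(1+o(1))\langle u_\Gamma,\hat z\rangle .$$

Thus $x_\Gamma^2\ge(1-o(1))\rho$, and (G3) forces $q_\Gamma\to1$. Since $u_\Gamma$ lies in the range of $P$,

$$\|Pz\|^2\ge\frac{\|z\|^2x_\Gamma^2}{x_\Gamma^2+q_\Gamma}\ge(1-o(1))\frac{n\rho}{1+\rho}.$$

Proposition 2.1 transfers this lower bound to $\mathcal I$.

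*Step 4: upper bound for $\rho_0<\infty$.* Here $d=o(n)$. By Step 3, $\mathcal I/d\to\infty$, so the last term of (2.1) is $o(\mathcal I)$.

If $\rho_0=0$, then (2.1) gives $(1-o(1))\mathcal I\le2H\le(1+o(1))n\rho$.

Let $\rho_0>0$. By Step 3, with probability tending to one $\Gamma$ belongs to a family $\mathcal F$ of patterns with size at most $(1+o(1))d$ and with $\|u_\gamma\|^2\ge1+\rho_0-o(1)$. By (G4),

$$\log|\mathcal F|\le\tfrac n2\big(\rho_0-\Psi(1+\rho_0)\big)+o(n)=\tfrac n2\log(1+\rho_0)+o(n).$$

Give a pattern of size $\ell$ the weight $(4p)^{-\ell-1}$. These weights sum to at most one, so

$$H\le\log2+\log|\mathcal F|+\log(4p)\,\mathbb E\big[(|\hat S|+1)1\{\Gamma\notin\mathcal F\}\big].$$

The last term is $o(dL)=o(n)$ by Step 2. Now (2.1) gives $n/(n-\mathcal I)\le1+\rho_0+o(1)$, as required.

*Step 5: $\rho_0=\infty$.* Fix a large $M$ and let $\ell=\lceil Mn/(2\log(p/n))\rceil$. The event $\{|\hat S|\ge\ell\}$ has probability tending to one. On it, let $\gamma$ consist of $\ell$ of the nonzero entries of $\Gamma$. By (G3), $\|u_\gamma\|^2\le M+2\log M$. Together with (G2) this gives

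$$\|P\hat z\|^2\ge\frac{(1-o(1))\,\ell\tau^2}{M+2\log M},\qquad \|\hat z\|^2\le\frac{(1+o(1))\,\ell\tau^2}{M}.$$

Only properties of the design were used here. Since $y-Py=\hat z-P\hat z$, the predictor $Py$ of $y$ has squared error at most $(2\log(M)/M+o(1))\|\hat z\|^2$ on this event. On its complement use the predictor $A\theta$. The combined predictor is a function of $\hat\theta$, and $\mathbb E\|\hat z\|^2=O(n)$ by (A.2). Hence

$$n-\mathcal I=\mathbb E\|y-\mathbb E[y\mid\hat\theta]\|^2\le Cn\log(M)/M+o(n).$$

Let $M\to\infty$. □

**Notation for Section 3**

From now on (RC1)–(RC4) hold and $n$ is large. Constants depend only on $\epsilon$, $C_0$ and $\Lambda$. Put

$$\pi=\frac kp,\quad \kappa=\frac kn,\quad K=\lceil(s+k)L^3\rceil,\quad \delta=2\nu\sqrt K,\quad \eta=C_1\delta\sqrt{sL},$$

where $C_1$ is a large constant. Then $\|G_J-I\|\le\delta$ for $|J|\le4K$, and

$$cL\le\tau^2\le4L,\qquad p^{-2}\le\pi\le\kappa\le\delta^2,\qquad \delta sL^2\to0 . \tag{A.3}$$

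Let $g_j=\langle a_j,z\rangle$. As is usual below the universal penalty level (cf. [3]), we control the noise through its largest correlations:

$$\|z\|_{(K)}=\max_{|J|=K}\|A_J^Tz\|,\qquad \Omega=\{z:\|z\|_{(K)}\le\sqrt K(\tau-1/\tau)\}.$$

The set $\Omega$ is closed, convex and symmetric. Let $\Pi$ be the metric projection onto it, and let $b=b(\theta,z)$ be the Lasso fit to the response $A\theta+\Pi z$. Soft-thresholding at $\tau$ is denoted by $\operatorname{soft}$.

**Lemma A.1.** *There is an event $\mathcal E\subset\{z\in\Omega\}$ with $\mathbb P(\mathcal E^c)\le p^{-20}$ such that the following holds whenever $\theta$ is supported in a set $V$ with $|V|\le3s$.*

*(a) For every $z$, the vector $b$ has fewer than $K$ nonzero entries outside $V$, and $\|b-\theta\|\le3\tau\sqrt K$. The map $z\mapsto b$ is 2-Lipschitz.*

*(b) On $\mathcal E$ we have $b=\hat\theta$, $\max_j|g_j|\le C\sqrt L$, and $b_j=\operatorname{soft}(\theta_j+g_j-W_j)$ with $|W_j|\le\eta$ for all $j$.*

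*(c) Let $l\notin V$, $i\in V$ and $q_i=\mathbb P(|\theta_i+g_i|\le\tau)$. Then*

$$\mathbb P(b_l\ne0)=\pi(1+O(\tau\eta)),\qquad \mathbb E|b_l|\le C\pi,$$

$$\mathbb P(b_i=0)=q_i+O(\eta),\qquad \mathbb P(b_l\ne0,\ b_i=0)=\pi(q_i+O(\tau\eta)).$$

*Proof.* (a) We may assume $z\in\Omega$. If $h=b-\theta$ is supported in a set $J$ with $|J|\le2K$, then $G_Jh_J=A_J^T(z-\hat z)$ gives

$$\|h\|\le\frac{2\tau\sqrt{2K}}{1-\delta}\le3\tau\sqrt K .$$

Scale $(\theta,z)$ by a factor increasing from 0 to 1. Suppose that at some point at least $K$ indices $j\notin V$ satisfy $|\langle a_j,\hat z\rangle|=\tau$, and consider the first such point. By continuity, fewer than $K$ indices outside $V$ are active there. Choose a set $T$ of $K$ indices outside $V$ with $|\langle a_j,\hat z\rangle|=\tau$ which contains the active ones. The bound on $\|h\|$ applies with $J=V\cup T$. For $j\in T$,

$$\langle a_j,z\rangle=\big(\langle a_j,\hat z\rangle+h_j\big)+\big((G_J-I)h_J\big)_j ,$$

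and the first term has absolute value at least $\tau$. Hence $\|z\|_{(K)}\ge\tau\sqrt K(1-3\delta)$. This contradicts $z\in\Omega$, because $\delta\tau^2\to0$.

This proves the sparsity claim, and with it the bound on $\|h\|$. The Lipschitz claim follows because $Ab$ is 1-Lipschitz in $z$ and a difference of two fits has at most $3K$ nonzero entries.

(b) Put $v=\tau-3/\tau$. Then

$$\mathbb E\|z\|_{(K)}^2\le Kv^2+p\,\mathbb E(g_1^2-v^2)_+\le Kv^2+Ck\tau^2,$$

so $\mathbb E\|z\|_{(K)}\le\sqrt K(\tau-2/\tau)$. The function $\|\cdot\|_{(K)}$ is 2-Lipschitz, and Gaussian concentration gives $\mathbb P(z\notin\Omega)\le e^{-K/(8\tau^2)}\le p^{-21}$.

For $z\in\Omega$, the formula for $b_j$ is the optimality condition, with $W=(A^TA-I)h$. Let $h^0$, $W^0$ and $\hat z^0$ refer to $\theta=0$. By (a), $W_j^0$ is an odd, $2\delta$-Lipschitz function of $z$. Let $\mathcal E$ be the event that $z\in\Omega$, $\max_j|W_j^0|\le C\delta\sqrt L$ and $\max_j|g_j|\le C\sqrt L$. For large $C$ it has the required probability.

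For general $\theta$, monotonicity of the subdifferential in the coordinates outside $V$ gives

$$(1-\delta)\|h-h^0\|^2\le\langle h-h^0,A^T(\hat z^0-\hat z)\rangle\le2\tau\|(h-h^0)_V\|_1 .$$

Thus $\|h-h^0\|\le4\tau\sqrt s$ and $|W_j-W_j^0|\le4\delta\tau\sqrt s$. This proves (b).

(c) On $\mathcal E$, each event in question lies between the corresponding events for $g_l$ and $\theta_i+g_i$ with thresholds $\tau\pm\eta$. We have $2\Phi(-\tau\pm\eta)=\pi(1+O(\tau\eta))$. Since $|\langle a_i,a_l\rangle|\le2\nu$, the law of $g_i$ given $g_l=x$, where $|x|\le C\sqrt L$, is within $O(\nu\sqrt L)=O(\eta)$ of $\mathcal N(0,1)$ in total variation. The three probabilities follow, as $p^{-20}=o(\pi\eta)$.

Finally, $|b_l|\le(|g_l|-\tau+\eta)_+$ on $\mathcal E$, and $|b_l|\le3\tau\sqrt K$ otherwise. This gives $\mathbb E|b_l|\le C\pi$. □

Put $M^V(\theta)=\mathbb E\,D^V(b(\theta,z))$. The next lemma shows that the false positives supply the part of a coefficient which its own estimate misses.

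**Lemma A.2.** *Uniformly over $|V|\le3s$ and $\theta,\theta'$ supported in $V$,*

$$\big\|\big(M^V(\theta)-M^V(\theta')-(\theta-\theta')\big)_V\big\|=o(1)\,\|\theta-\theta'\| .$$

*Proof.* Let $u$ and $\Delta$ be unit vectors supported in $V$, and put $v=A^TAu$. Then $\|v\|^2\le Cp/n$ and

$$\langle u,D^V(b)\rangle=\langle u,b\rangle+\kappa^{-1}\sum_{l\notin V}v_lb_l .$$

Let $\dot b$ be the derivative of $b$ when $\theta$ moves in the direction $\Delta$. By integration along a segment, it suffices to show that $\mathbb E\langle u,D^V(\dot b)\rangle=\langle u,\Delta\rangle+o(1)$.

Let $J=\operatorname{supp}(b)$ and $T=J\setminus V$. Except at finitely many points of the segment, $\dot b$ is supported in $J$ and

$$\dot b_J=\Delta_J+G_J^{-1}f,\qquad f=A_J^TA_{V\setminus J}\Delta_{V\setminus J},\qquad \|f\|\le\nu\sqrt{3s+|T|}\le\delta .$$

By Lemma A.1(c),

$$\mathbb E\langle u,\dot b\rangle=\sum_{i\in V}u_i\Delta_i(1-q_i)+O(\eta). \tag{A.4}$$

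Next, $\sum_{l\notin V}v_l\dot b_l=\langle v_T,f_T\rangle+O(\delta\nu\sqrt{s|T|}\,\|v_T\|)$. Since $\mathbb E|T|\le2k$ and $\mathbb E\|v_T\|^2\le C\kappa$, the remainder has expectation $O(\delta\nu\sqrt{sk\kappa})=O(\kappa\delta\sqrt{sL})=o(\kappa)$. For the main term,

$$\begin{aligned}\mathbb E\langle v_T,f_T\rangle&=\sum_{i\in V}\Delta_i\sum_{l\notin V}v_l\langle a_l,a_i\rangle\,\mathbb P(b_l\ne0,\ b_i=0)\\&=\pi\Big\langle Au,\ \sum_{l\notin V}a_la_l^T\sum_{i\in V}q_i\Delta_ia_i\Big\rangle+O(\kappa\tau\eta\sqrt s).\end{aligned}$$

Here we used $\sum_l|v_l\langle a_l,a_i\rangle|\le Cp/n$. By (RC3), $\sum_{l\notin V}a_la_l^T=(p/n)(I+o(1))$, and by (A.3), $\tau\eta\sqrt s\to0$. The last display therefore equals $\kappa\big(\sum_iu_i\Delta_iq_i+o(1)\big)$. Dividing by $\kappa$ and adding (A.4) cancels the $q_i$. □

**Lemma A.3.** *Let $m\le p$ and $m\kappa\ge1/(2L)$. Let $\theta_r$, $|r|\le m$, be supported in a common set $S$ with $|S|\le s$, and let $\hat\theta_r$ be the fits to independent responses. With probability at least $1-p^{-2}$, for all $V\supset S$ with $|V|\le3s$ and all $j$,*

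$$\big\|\mathcal D_j(\hat\theta)-\operatorname{Lin}\big(M_j^V(\theta_r)\big)\big\|\le C(m\kappa)^{-1/2}.$$

*Proof.* Both coefficients of $\operatorname{Lin}$ are weighted sums with weights $O(1/m)$. With probability at least $1-3p^{-19}$, the event $\mathcal E$ holds at all time-points, and then $\hat\theta_r=b(\theta_r,z_r)$.

*The excluded set.* For $l\notin S$ we then have $|\hat\theta_{r,l}|\le C\sqrt L\,1\{|\langle a_l,z_r\rangle|>\tau-\eta\}$. By Bernstein's inequality, with probability at least $1-p^{-3}$ at most $C(m\pi+L)$ of these indicators are nonzero for each $l$. This implies $\hat V\subset S$.

Replacing $\hat V$ by $S$ in $\mathcal D_j$ then causes an error $O(s\nu\omega/\kappa)$, by the definition of $\hat V$. By Lemma A.1(c), so does replacing $M_j^V$ by $M_j^S$. Both errors are negligible, because

$$m\kappa\Big(\frac{s\nu\omega}{\kappa}\Big)^2\le C\Big(\frac{s^2kL^5}{p}+\frac{s^2L^6}{n}\Big)\to0 .$$

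*The variance.* Write $D_j^S(b)=b_j+F/\kappa$, where $F=\sum_{l\notin S\cup\{j\}}v_lb_l$ and $v=A^Ta_j$. By Lemma A.1(a), $F$ is $2\delta$-Lipschitz in $z$. We use the standard combination of the Gaussian covariance identity with hypercontractivity [7]. If $z'$ is a standard Gaussian vector with correlation $\alpha$ to $z$, then

$$\operatorname{Var}F=\int_0^1\mathbb E\langle\nabla F(z),\nabla F(z')\rangle\,d\alpha .$$

Almost everywhere on $\Omega$ we have $\nabla F=A_JG_J^{-1}\tilde v_J$. Here $J=\operatorname{supp}(b)$, and $\tilde v$ equals $v$ on $J\setminus(S\cup\{j\})$ and zero elsewhere. If $\mathcal E$ holds for both $z$ and $z'$, it follows that

$$\langle\nabla F(z),\nabla F(z')\rangle\le\sum_lv_l^2\,1\{|g_l|>\tau-\eta,\ |g_l'|>\tau-\eta\}+C\delta\|\tilde v\|\,\|\tilde v'\| .$$

By hypercontractivity, each indicator has expectation at most $(2\pi)^{2/(1+\alpha)}$, where $2\pi=2k/p\le p^{-c}$. The integral of this bound over $\alpha$ is $O(\pi/L)$. Also $\mathbb E\|\tilde v\|^2\le C\kappa$. Hence

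$$\operatorname{Var}F\le C(\kappa/L+\delta\kappa+p^{-20})\le C\kappa/L .$$

Since $\operatorname{Var}b_j\le4$, we get $\operatorname{Var}D_j^S(b)\le C/(\kappa L)$.

*Concentration.* The function $D_j^S(b)$ is $(4\delta/\kappa)$-Lipschitz in $z$. Truncating its centred version at $C\delta\sqrt L/\kappa$ changes it with probability at most $p^{-20}$ and shifts its mean by at most $p^{-5}$. Apply Bernstein's inequality to the truncated variables. With probability at least $1-p^{-3}$, all $2p$ centred weighted sums are bounded by

$$C\Big(\frac1{\sqrt{m\kappa}}+\frac{\delta L^{3/2}}{m\kappa}\Big)\le\frac{C'}{\sqrt{m\kappa}} .$$

The last step uses $m\kappa\ge1/(2L)$ and $\delta L^2\to0$. □

**Lemma A.4.** *There is a constant $c_2>0$ such that, if $\theta$ is $s$-sparse, $\|\theta\|_\infty\le c_2\sqrt L$ and $0\le a\le c_2\sqrt L$, then*

$$\frac1p\sum_j\chi^2(Q_{\theta+ae_j}\,\|\,Q_\theta)\le Ca^2\kappa L .$$

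*Proof.* Take $c_2\le1/5$. For $x\ge0$, the bound $\tau+1$ on the Gaussian hazard rate below $\tau$ gives

$$2\Phi(-\tau+x)\le\pi e^{x(\tau+1)}. \tag{A.5}$$

With Lemma A.1 this yields $d\le2k+s\pi p^{3c_2}+np^{-20}\le4k$. By Proposition 2.1, $\mathcal I\le CkL$.

Put $\xi_j=\langle a_j,\xi\rangle$. Since $\mathbb E\xi_j=0$, (2.2) bounds the $j$-th divergence by $4a^2\,\mathbb E[\xi_j^2e^{2a|\xi_j|}]$. On the event $\{\xi_j^2\le1/L\}$ the exponential is bounded. These events contribute at most $Ca^2\mathcal I/n\le Ca^2\kappa L$ to the average over $j$.

It remains to treat the set $U=\{j:\xi_j^2>1/L\}$. On $\mathcal E$ we have $|\hat S|\le2K$ and $\|Pz\|^2\le CKL$. There are at most $(2p+1)^{2K}$ patterns of size at most $2K$. Those with $Q(\gamma)<(2p+1)^{-2K}p^{-20}$ have total probability at most $p^{-20}$. By (A.1), therefore, $\|\xi\|^2\le CKL$ with probability at least $1-2p^{-20}$.

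By (RC3), any subset of $U$ of size $\ell\le n/L$ satisfies $\ell/L\le C\|\xi\|^2$. Since $KL^2=o(n/L)$, it follows that $|U|\le CL\|\xi\|^2$ on the event just described. Consequently

$$\frac1p\sum_j\mathbb P(j\in U)\le \frac{CL\,\mathcal I}{p}+2p^{-20}\le CL^2\pi .$$

Apply Hölder's inequality with an exponent $w>1$, jointly in $j$ and $z$. Then apply Jensen's inequality to $\xi_j=\mathbb E[g_j\mid\hat\theta]$. This gives

$$\frac1p\sum_j\mathbb E\big[\xi_j^2e^{2a|\xi_j|}1\{j\in U\}\big]\le C_w(L^2\pi)^{1-1/w}e^{4wa^2}\le C_wL^2\pi\,p^{2/w+4wc_2^2}.$$

We have $\kappa=\pi p/n\ge\pi p^{\epsilon/(1+\epsilon)}$. Choosing first $w$ large and then $c_2$ small makes the last bound at most $\kappa$. □

**Proof of Theorem 3.1**

(i) Let $\psi$ be a smooth function supported in $[-1,1]$ with $0\le\psi\le\psi(0)=1$, and put $h=R^{1/4}$. Draw distinct indices $j_1,\dots,j_s$ uniformly at random. Set $\beta_j(t)=c_1h^2\psi(t/h)$ for these indices and $\beta_j=0$ otherwise. For a small constant $c_1\le c_2$ we have $\beta\in\mathcal B_s$ and $\|\theta(t)\|_\infty\le c_2\sqrt L$.

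Condition on $j_2,\dots,j_s$. Compare the law of all fits with their law when the coordinate $j_1$ is set to zero. The two differ at no more than $2Nh+1$ time-points. The Kullback–Leibler divergence is additive over time-points and is at most the $\chi^2$-divergence at each of them. By Lemma A.4, its average over $j_1$ is at most

$$C(2Nh+1)\,c_1^2nh^4\kappa L=Cc_1^2L\,(2kNh^5+kh^4)\le3Cc_1^2L .$$

By Fano's inequality, any list of at most $2s$ indices computed from the fits contains $j_1$ with probability at most

$$\frac{3Cc_1^2L+\log2}{\log\{(p-s+1)/(2s)\}} .$$

This is at most $1/4$ if $c_1$ is small.

Use the list $\{j:\check\beta_j>c_1h^2/2\}$, replaced by the empty list if it has more than $2s$ elements. On the event $\|\check\beta-\beta(0)\|^2\le c_1^2sR/8$, it differs from the support in at most $s/2$ indices. By exchangeability of $j_1,\dots,j_s$, the probability that it contains $j_1$ is at least half the probability of this event. The event therefore has probability at most $1/2$, which proves (i).

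(ii) Let $S$ be the active set. We use an elementary fact. Suppose $B$ keeps the $s$ largest rows of $Z$, that $B^*$ has at most $s$ nonzero rows, and that $V$ contains the nonzero rows of both. Then, in the Euclidean norm of the entries,

$$\|B-B^*\|\le2\|(Z-B^*)_V\| . \tag{A.6}$$

Indeed, $B_V$ is at least as close to $Z_V$ as $B^*_V$ is.

If $(kN)^{-4/5}>L/n$, Lemma A.1(b) gives $\|\hat\theta(0)-\theta(0)\|_\infty\le C\sqrt L$ on $\mathcal E$. Then (A.6) proves the claim.

Otherwise $m\to\infty$, $m/N\to0$ and $m\kappa\sim(kN)^{4/5}/n\ge1/L$. Put $B^*=(\theta(0),(m/N)\theta'(0))$ and $e_*=\sqrt{s/(m\kappa)}$. By Taylor's formula,

$$\max_{|r|\le m}\|\theta(t_r)-B^*(r)\|\le\Lambda\sqrt{sn}\,(m/N)^2\le Ce_* .$$

With probability tending to one, the conclusion of Lemma A.3 holds for the data and for each of the $\lceil L\rceil$ simulations. For the latter, the lemma is applied conditionally on the earlier steps. In step $i$ take $V=S\cup\operatorname{supp}(B^{i-1})\cup\operatorname{supp}(B^i)$. Then

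$$Z^i_V=B^{i-1}_V+\operatorname{Lin}\big(M^V(\theta(t_r))-M^V(B^{i-1}(r))\big)_V+O(e_*).$$

Now use Lemma A.2, the Taylor bound, the fact that $\operatorname{Lin}$ reproduces lines, and (A.6). They give

$$\|B^i-B^*\|\le o(1)\,\|B^{i-1}-B^*\|+Ce_* .$$

The initial error is at most $C\sqrt{sn}$. After $\lceil L\rceil$ steps the error is therefore at most $C\sqrt{sn}/p+Ce_*\le C'e_*$. Finally, $e_*^2/n=s/(mk)\sim s(kN)^{-4/5}$. □

**Proof of Corollary 3.1**

Here $\|\theta(t)\|_\infty=o(\sqrt L)$. By Lemma A.1(b) and (A.5), the probability that some variable of $S$ is selected at some time-point is at most $(N+1)(s\pi p^{o(1)}+p^{-20})$. This tends to zero.

Each variable of $S$ missing from the support of $\check\beta$ adds at least $\min_{j\in S}\beta_j(0)^2\gg R$ to the squared error. By Theorem 3.1(ii), there are $o(s)$ such variables. □
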